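# Tight Asymptotic Bounds for Internal-Regret Minimization by Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Power Iteration (PI) algorithm of Greenwald, Li, and Schudy minimizes internal regret over $n$ actions with one matrix-vector product per round. Its average regret after $t$ rounds is known to be $O(\sqrt n\,t^{-1/10})$. That bound rests on a lemma: the $z$th and $(z+1)$st powers of a stochastic matrix of trace at least $n-1$ differ by $O(z^{-1/2})$. Our first contribution is the sharp form of this lemma. For all $n\ge2$ and $z\ge1$, the worst-case difference is $\Theta(\min\{z^{-2/3},\,n/z\})$. We also extend the upper bound to slowly changing matrices.

Our second contribution is the asymptotic convergence rate of PI, including its dependence on the number of actions. The average internal regret is always $O(\min\{n\,t^{-1/3},\,n^{5/7}t^{-2/7}\})$. Conversely, if $n$ exceeds an absolute constant and $t$ is large enough in terms of $n$ and the initial mixed action, an oblivious adversary can force average regret $\Omega(n\,t^{-1/3})$.

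## 1 Introduction

In an online decision problem, an agent repeatedly picks a probability distribution over $n$ actions and then learns the reward of each action. Its *internal regret* is the most it could have gained by replacing one action with another throughout. When every player of a game has vanishing average internal regret, empirical play approaches the set of correlated equilibria [FV97, HMC00].

The classical way to achieve this is to arrange the positive regrets in a stochastic matrix and play a fixed point of that matrix. This gives average regret $O(\sqrt{n/t})$ [GLM06], but it solves a linear system in every round. Following Hart and Mas-Colell [HMC00] and Young [You04], Greenwald, Li, and Schudy [GLS08] proposed multiplying the previous mixed action by the matrix just once. They proved that the resulting algorithm, PI, has average regret $O(\sqrt n\,t^{-1/10})$. It did much better in their experiments, and they left its true rate open. Their main tool, which we call the *trace lemma* [GLS08, Lemma 10], bounds $\|P^{z+1}-P^z\|_1$ by $O(z^{-1/2})$ for stochastic $P$ of trace at least $n-1$.

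Later work lowered the cost of the fixed point by other means. Mohri and Yang [MY17] run several power steps per round. Cohen *et al.* [CKP+17] approximate stationary distributions in almost linear time. Dagan *et al.* [DDFG24] and Peng and Rubinstein [PR24] avoid fixed points, using a number of rounds exponential in the inverse accuracy. Lower bounds for regret matching have also been studied, for example for its external-regret version in potential games [ATZ+25]. None of these results concerns PI, and we know of no earlier improvement to its regret bound or to the trace lemma.

We determine how far both can be improved. The correct dimension-free exponent in the trace lemma is $2/3$, and the correct bound becomes $n/z$ once $z$ exceeds $n^3$. The closest precedent we know for the $n/z$ term is Yao's theorem [Yao02] that the absorption-time density $f$ of a homogeneous continuous-time chain with $n$ transient states satisfies $f'(z)\le (n-1)f(z)/z$. Our proof follows a $\chi^2$-type divergence between consecutive iterates and bounds its decrease by a power of itself, in the manner of Nash [Nas58]. The key step is to delete all cycles from the flow of probability. This argument tolerates a changing matrix, and it shows that PI's average regret is $O(n\,t^{-1/3})$.

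Our main example shows that, for large $n$ and then large $t$, *both the exponent $1/3$ and the factor $n$ are necessary*. The adversary writes a long directed cycle into PI's regret matrix and makes a wave of probability travel around it. The wave keeps PI away from the fixed point, and the adversary converts this error into regret. Three effects each contribute a factor $n^{1/3}$:

- A wave on a cycle of $\Theta(n)$ actions survives for $\Theta(n)$ revolutions.
- One heavily played action can drive the wave through $\Theta(n)$ regret entries at once.
- Another $\Theta(n^2)$ entries inflate the normalizing factor of the matrix, which slows PI down.

Section 2 fixes notation, and Section 3 describes PI and states our results. Section 4 treats Markov chains, and Section 5 derives the regret bound. Section 6 constructs the adversary, with two technical lemmas deferred to the appendices. Section 7 discusses what remains open.

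## 2 Formalism

In round $t$ the agent chooses a mixed action $q_t$, a row vector, and observes a reward vector $\pi_t\in[0,1]^n$, a column vector. Without a subscript, $\pi$ is the usual number. The cumulative regret for the pair $(i,j)$ is

$$R_t(i,j)=\sum_{\tau\le t}q_\tau(i)\bigl(\pi_\tau(j)-\pi_\tau(i)\bigr).$$

We regard its positive part $R_t^+$ as a vector. The *internal regret* is $\|R_t^+\|_\infty$. The *swap regret* is $\sum_i\max_jR_t^+(i,j)$, which is at most $\sqrt n\,\|R_t^+\|_2$.

For a matrix acting on row vectors, $\|\cdot\|_1$ is the induced norm, that is, the largest absolute row sum. Absolute values, quotients, and inequalities of vectors are componentwise, with $0/0=0$. A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums.

**Definition 1** *An $n\times n$ stochastic matrix is* near-identity *if its trace is at least $n-1$. We write*

$$\varphi_n(z)=\min\{z^{-2/3},\,n/z\}.$$

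The constants in $O$, $\Omega$, and $\Theta$ are absolute. Those in $O_n$ depend only on $n$.

## 3 Algorithm and Results

Let $G_t$ be the generator with off-diagonal entries $R_t^+(i,j)$, and let $D_t=\sum_{i,j}R_t^+(i,j)$. The regret matrix of [GLS08] is $P_t=I+G_t/D_t$. We take $P_t=I$ when $D_t=0$. In both cases $P_t$ is near-identity.

> **Algorithm 1** Power Iteration [GLS08]
>
> Start from any mixed action $q_1$. In round $t=1,2,\dots$:
>
> 1. Play a sample from $q_t$ and observe $\pi_t$.
> 2. Compute $R_t$ and $P_t$.
> 3. Set $q_{t+1}=q_tP_t$.

Our first two results concern Markov chains.

**Theorem 2** *For all $n\ge2$ and $z\ge1$, the maximum of $\|P^{z+1}-P^z\|_1$ over near-identity $n\times n$ matrices $P$ is $\Theta(\varphi_n(z))$.*

**Theorem 3** *Let $z\ge1$, and let $P_0,\dots,P_z$ be any near-identity matrices with $\|P_{l+1}-P_l\|_1\le\eta$ for all $l<z$. If $p_0$ is a probability vector and $p_{l+1}=p_lP_l$, then*

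$$\|p_{z+1}-p_z\|_1=O\bigl(\varphi_n(z)+\eta z\bigr).$$

The other two concern PI.

**Theorem 4** *For all $n$, all $t$, and every reward sequence, PI satisfies*

$$\left\|\frac{R_t^+}{t}\right\|_\infty\le\left\|\frac{R_t^+}{t}\right\|_2=O\Bigl(\min\bigl\{n\,t^{-1/3},\ n^{5/7}t^{-2/7}\bigr\}\Bigr).$$

**Theorem 5** *There are absolute constants $n_0$ and $c>0$ with the following property. For every $n\ge n_0$ and every initial mixed action, there is a $t_0$ such that, for each $t\ge t_0$, some fixed sequence of $t$ reward vectors gives PI internal regret at least $c\,n\,t^{2/3}$ and swap regret at least $c\,n^{3/2}t^{2/3}$.*

In the range of Theorem 5, the worst-case average internal regret of PI is therefore $\Theta(n\,t^{-1/3})$, and its worst-case average swap regret is $\Theta(n^{3/2}t^{-1/3})$. The rewards in Theorem 5 are fixed in advance, so by Jensen's inequality the lower bounds also apply to the expected regret of the sampled actions.

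## 4 General Analysis

For row vectors $m\ge|v|$, define $\chi(v,m)=\sum_iv_i^2/m_i$. The Cauchy–Schwarz inequality gives

$$\|v\|_1^2\le\|m\|_1\,\chi(v,m),\qquad \chi(v+v',m+m')\le\chi(v,m)+\chi(v',m').\tag{1}$$

Two steps of a near-identity chain decrease $\chi$ by a definite amount.

**Lemma 6** *Let $P$ be near-identity, let $p$ be a probability vector, and let $v=p(P-I)$. Suppose $m\ge p+|v|$ and $\|m\|_1\le4$. Then $\chi_l=\chi(vP^l,mP^l)$ satisfies*

$$\chi_0-\chi_2\ \ge\ \tfrac18\max\bigl\{\chi_2^{3/2}/n,\ \chi_2^{7/4}\bigr\}.$$

**Proof:** Write $p^l=pP^l$, $v^l=vP^l$, $m^l=mP^l$, and $s^l=v^l/m^l$, where superscripts on vectors are time indices. Since $m^l\ge p^l+|v^l|$, the vector $m^l$ dominates both $p^l$ and $p^{l+1}$. Expanding the square shows that

$$\chi_l-\chi_{l+1}=\sum_{i,j}m^l_iP_{ij}\bigl(s^l_i-s^{l+1}_j\bigr)^2\ \ge0.\tag{2}$$

We will bound the following quantity from both sides:

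$$E=\sum_{i\ne j}p^1_iP_{ij}\bigl(s^1_j-s^1_i\bigr)^2.$$

Call $i$ *lazy* if $P_{ii}\ge1/2$. By the trace condition, at most one state is not lazy. For lazy $i$, split each difference at $s^0_i$, and use $p^1\le m^0$ and $1-P_{ii}\le P_{ii}$. Row $i$ then contributes at most $2\sum_jm^0_iP_{ij}(s^0_i-s^1_j)^2$ to $E$. By (2), the lazy rows together contribute at most $2(\chi_0-\chi_1)$.

If $i$ is not lazy, split each difference at $s^2_j$ instead. Every $j\ne i$ is lazy, so $p^1_iP_{ij}\le p^2_j\le2m^1_jP_{jj}$. Row $i$ contributes at most

$$2\sum_{j\ne i}m^1_iP_{ij}(s^1_i-s^2_j)^2+4\sum_{j\ne i}m^1_jP_{jj}(s^1_j-s^2_j)^2\le4(\chi_1-\chi_2).$$

Hence

$$E\le4(\chi_0-\chi_2).\tag{3}$$

For the lower bound, view the numbers $p^1_iP_{ij}$, $i\ne j$, as a flow. Its net inflow at $j$ is $v^1_j$. Subtract flow along directed cycles until none remains. The result $w$ has the same net inflows and satisfies $0\le w_{ij}\le p^1_iP_{ij}$. Being acyclic, it decomposes into simple paths of total weight $\|v^1\|_1/2$. Its outflow at $i$ is thus at most $\min\{\|v^1\|_1,\ p^1_i(1-P_{ii})\}$.

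The trace condition and Cauchy–Schwarz give $\sum_i\sqrt{p^1_i(1-P_{ii})}\le1$. Using $\min\{a,b\}\le\sqrt{ab}$ and then (1), we get

$$\sum_{i,j}w_{ij}\le\min\bigl\{n\|v^1\|_1,\ \|v^1\|_1^{1/2}\bigr\}\le2\min\bigl\{n\chi_1^{1/2},\ \chi_1^{1/4}\bigr\}.$$

On the other hand,

$$\chi_1=\sum_jv^1_js^1_j=\sum_{i,j}w_{ij}(s^1_j-s^1_i)\le\Bigl(E\sum_{i,j}w_{ij}\Bigr)^{1/2}.$$

So $E\ge\frac12\max\{\chi_1^{3/2}/n,\ \chi_1^{7/4}\}$. The lemma follows from (3) and $\chi_1\ge\chi_2$. ■

When the matrix changes, we absorb the change by adding mass to $m$.

**Proof of Theorem 3:** The case $z=1$ is trivial. Dropping the first step if necessary, assume $z=2\ell$. Put $\sigma=5\eta\ell$. We may assume $0<\sigma\le1$, because the claim is trivial for $\sigma>1$ and follows by a limit for $\eta=0$.

Let $v_l=p_l(P_l-I)=p_{l+1}-p_l$, and let $Q_j=P_{2j}$. Define

$$e_j=p_{2j+2}-p_{2j}Q_j^2=p_{2j+1}(P_{2j+1}-Q_j),$$

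$$f_j=v_{2j+2}-v_{2j}Q_j^2=p_{2j+2}(P_{2j+2}-Q_j)+e_j(Q_j-I).$$

Then $\|e_j\|_1\le\eta$ and $\|f_j\|_1\le4\eta$. Set

$$m_0=p_0+|v_0|,\qquad m_{j+1}=m_jQ_j^2+(|e_j|+|f_j|)/\sigma.$$

By induction, $m_j\ge p_{2j}+|v_{2j}|$ and $\|m_j\|_1\le3+j/\ell\le4$ for $j\le\ell$.

Let $a_j=\chi(v_{2j},m_j)$ and $\tilde a_j=\chi(v_{2j}Q_j^2,m_jQ_j^2)$. By (1),

$$a_{j+1}\le\tilde a_j+\sigma\|f_j\|_1\le\tilde a_j+\sigma^2/\ell.$$

So $y_j=a_j-j\sigma^2/\ell$ satisfies $y_{j+1}\le\tilde a_j$ and $y_j-y_{j+1}\ge a_j-\tilde a_j\ge0$. Also $y_0\le2$.

Suppose $y_\ell>0$. Lemma 6 gives $y_j\ge y_{j+1}(1+c\,y_{j+1}^\nu)$, both for $(c,\nu)=(\frac1{8n},\frac12)$ and for $(c,\nu)=(\frac18,\frac34)$. Since $1-(1+x)^{-\nu}\ge\nu x/4$ on $[0,1]$,

$$y_{j+1}^{-\nu}-y_j^{-\nu}\ge c\nu/4.$$

Summing over $j$ gives $y_\ell\le O(\varphi_n(z)^2)$, which is also true if $y_\ell\le0$. Finally, (1) gives $\|v_z\|_1\le2\sqrt{y_\ell+\sigma^2}$. ■

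**Proof of Theorem 2:** The upper bound is Theorem 3 with $\eta=0$ and $p_0$ a point mass.

For the lower bound we use a lazy directed cycle, the standard example of a slowly damped chain. Let $k=\min\{n,\lfloor2z^{1/3}\rfloor\}$ and $\lambda=k^2/(100z)$. Arrange $k$ states in a cycle, each advancing with probability $\lambda$ and otherwise staying put. Make the other states absorbing. The trace is $n-k\lambda\ge n-1$.

This matrix has the eigenvalue $\zeta=1-\lambda+\lambda e^{2\pi\mathrm i/k}$, and

$$|\zeta|^2=1-4\lambda(1-\lambda)\sin^2\frac\pi k\ge1-\frac{0.4}z,\qquad|1-\zeta|=2\lambda\sin\frac\pi k\ge\frac k{25z}.$$

A norm dominates the spectral radius, so $\|P^{z+1}-P^z\|_1\ge|\zeta|^z|1-\zeta|\ge k/(50z)\ge\varphi_n(z)/50$. ■

## 5 Analysis of PI

Theorem 3 bounds the amount by which PI's next mixed action fails to be a fixed point.

**Lemma 7** *For all $t$, $\ \|q_{t+1}G_t\|_1=O\bigl(\min\{nD_t^{1/2},\ n^{2/5}D_t^{3/5}\}\bigr)$.*

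We first deduce the regret bound, by the usual potential argument [GLS08, Section 5].

**Proof of Theorem 4:** We have $((a+b)^+)^2\le(a^++b)^2$ for real $a$ and $b$, and one round's regret vector has squared norm at most $n$. Hence

$$\|R_{\tau+1}^+\|_2^2\le\|R_\tau^+\|_2^2+2q_{\tau+1}G_\tau\pi_{\tau+1}+n.$$

Let $X=\max_{\tau\le t}\|R_\tau^+\|_2$, so that $D_\tau\le nX$ for $\tau\le t$. Summing and applying Lemma 7,

$$X^2\le nt+O\bigl(t\min\{n^{3/2}X^{1/2},\ nX^{3/5}\}\bigr).$$

It follows that $X=O(nt^{2/3})$ and $X=O((nt)^{5/7})$. ■

**Proof of Lemma 7:** Assume $D_t>0$, and put $d=D_t/n\le t$. In one round, $D$ changes by at most $n$ and $G$ changes by at most $2n$ in norm. Also $\|G_\tau\|_1\le2D_\tau$. Thus $\|P_{\tau+1}-P_\tau\|_1\le4n/D_{\tau+1}$ whenever $D_\tau$ and $D_{\tau+1}$ are positive.

If $1\le z\le d/2$, then $D_\tau\ge D_t/2$ for $t-z\le\tau\le t$. Theorem 3 applies to these rounds with $\eta=8/d$, and gives $\|q_{t+1}-q_t\|_1=O(\varphi_n(z)+z/d)$. The choices $z=\lceil\sqrt{nd}\,\rceil$ and $z=\lceil d^{3/5}\rceil$ yield

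$$\|q_{t+1}-q_t\|_1=O\bigl(\min\{\sqrt{n/d},\ d^{-2/5}\}\bigr).$$

If either choice exceeds $d/2$, the corresponding term is $\Omega(1)$, so that bound holds trivially. To finish, note that $q_{t+1}G_t=D_t(q_{t+1}-q_t)P_t$. ■

## 6 An Adversary for PI

We now prove Theorem 5. PI's mixed actions are determined by past rewards. We may therefore describe the rewards by a feedback rule, and the result is still a fixed sequence.

**Definition 8** *Let $k$ be the largest even integer with $4k+2\le n$. Name $k+1$ of the actions $0,1,\dots,k$, and call them* slow. *The others are* fast. *They consist of one action $*$ and three sets $U,V,W$, with $|U|=|V|=k$ and $k\le|W|\le k+7$. The directed graph $H$ has the edges*

$$1\to2\to\cdots\to k,\qquad k\to U\to V\to*\to1,\qquad k\to0\to W\to1,$$

*where an arrow involving a set stands for all such pairs. An edge is slow or fast according to its tail. The* groups *are $U$, $V$, $W$, and the remaining actions as singletons.*

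The slow edges form a tree rooted at action 1, which contains every action outside $V\cup\{*\}$. Rewards will always be constant on each group. Thus $R_t(i,j)$ depends on $j$ only through its group, and it is zero if $i$ and $j$ share a group.

The adversary will dictate the regrets on the tree exactly, while the regrets on the fast edges grow. Probability that enters $U$ or $W$ will then reach action 1 almost at once. The first lemma describes the intended motion. Primes denote derivatives in $\theta$.

**Lemma 9** *Let $k$ be large enough. There are smooth, positive, $2\pi$-periodic rates $r_{ij}(\theta)$ on the slow edges, depending on $j$ only through its group, and a smooth, positive, $2\pi$-periodic probability vector $p(\theta)$ on the slow actions, such that:*

1. *$p'=pL(\theta)$, where $L(\theta)$ is the generator on the slow actions obtained from the rates by redirecting to action 1 every edge into $U\cup W$.*
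2. *$p_i=O(1/k)$ for $i\ne0$. Also $p_kr_{kj}=\Omega(1/k)$ for $j\in U$, and $p_0r_{0j}=\Omega(1/k^2)$ for $j\in W$.*
3. *Let $g_j(\theta)$ be the sum of $r'_{ab}/p_a$ over the edges $(a,b)$ of the tree path from 1 to $j$. Then $|g_j|=O(1/k^2)$ for every $j$ in the tree, and $g_j\le-4/k^2$ for $j\in U\cup W$.*

Property 3 is the source of the regret. Up to a common scale, $g_j$ is the reward of $j$, relative to action 1, that is needed to vary the rates as prescribed. The rates are periodic, yet $U$ and $W$ always earn less than action 1.

The second lemma confines the positive regrets to $H$.

**Lemma 10** *Fix $n$, the initial mixed action, a number $b\ge1$, and weights $x_{ij}\in(0,1/n]$ on the edges of $H$ that depend only on the groups of $i$ and $j$. For all large $T$, there is a sequence of $O(bT)$ reward vectors, constant on groups, after which:*

1. *Every non-edge $(i,j)$ between different groups has regret at most $-2T$ if $i=0$, and at most $-bT/k$ otherwise.*
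2. *Every edge $(i,j)$ has regret $x_{ij}+o(1)$ as $T\to\infty$.*
3. *PI's next mixed action is within $o(1)$ of the stationary distribution for the rates $x$.*

Both lemmas are proved in the appendices.

The adversary has several parameters. Fix an absolute constant $b\ge1$ with $p_i\le b/(4k)$ for $i\ne0$, and a small absolute constant $\kappa>0$. Then choose, in this order, $\Lambda$ large, $\gamma\in(0,1/\Lambda)$ small, $\rho_0\in(0,1/\Lambda)$ small, and $T$ large. These may depend on $n$ and on earlier choices, and $T$ may also depend on the initial mixed action.

Let $w$ be the sum of the indicator vectors of all directed cycles of $H$, scaled so that its largest entry is $1/n$. It is a circulation, it is positive on every edge, and it is symmetric within groups. Apply Lemma 10 with

$$x_{ij}=\rho_0w_{ij}/p_i(0)\ \text{ on slow edges},\qquad x_{ij}=w_{ij}\ \text{ on fast edges}.$$

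The stationary distribution for these rates is proportional to $p_i(0)$ on slow actions and to $\rho_0$ on fast ones. Renumber the rounds that follow as $0,1,\dots,T$, and extend $p$ by zero on the fast actions. Then

$$\|q_0-p(0)\|_1=O_n(\rho_0).\tag{4}$$

Let $S_t$ be the total regret on the fast edges after round $t$.

> **Algorithm 2** The adversary's main phase
>
> Set $\theta_0=0$. In round $t=0,1,\dots,T$:
>
> 1. Set $\pi_t(1)=1/2$. Going down the tree, for each slow edge $(i,j)$ set
> $$\pi_t(j)=\pi_t(i)+\frac{\rho_tr_{ij}(\theta_t)-R_{t-1}(i,j)}{q_t(i)},$$
> so that $R_t(i,j)=\rho_tr_{ij}(\theta_t)$.
> 2. Choose the remaining rewards so that those of $U$, $V$, $*$, and $1$ form an arithmetic progression.
> 3. Set $h_t=\rho_t/D_t$ and $\theta_{t+1}=\theta_t+h_t$.
> 4. If $\rho_t^2<\kappa k^2S_t$, set $\rho_{t+1}=(1+\gamma h_t)\rho_t$. Otherwise set $\rho_{t+1}=\rho_t$.

Note that $P_t(i,j)=h_tr_{ij}(\theta_t)$ on every slow edge. Let $t_j$ be the first round in which $\theta_t\ge j$. *Block $j$* consists of the rounds $t_j<t\le t_{j+1}$, and we write $\bar\rho_j=\rho_{t_j}$.

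**Lemma 11** *For $0\le t\le T$, the rewards are well defined and lie in $[0,1]$. Moreover:*

- *(a) $R_t(i,j)\le0$ for every non-edge $(i,j)$.*
- *(b) $R_t(i,j)\ge\Lambda\rho_t$ for every fast edge $(i,j)$.*
- *(c) If $t\ge1$ and $(i,j)$ is a fast edge, then $\pi_t(j)-\pi_t(i)$ lies between $\rho_{t-1}h_{t-1}/k^2$ and $O(\rho_{t-1}h_{t-1}/k^2)$.*
- *(d) During each completed block $j$, the squared regret of every edge out of $*$, $V$, $U$, and $W$ grows by at least $\Omega(\bar\rho_j^2)$ times $k^{-2}$, $k^{-3}$, $k^{-4}$, and $k^{-4}$, respectively.*

We record some consequences. As long as (a)–(c) hold, the fast regrets are nondecreasing, and

$$h_t\le1/\Lambda,\qquad S_t\le D_t\le2S_t,\qquad\rho_th_t\le2\kappa k^2.\tag{5}$$

The second bound holds because the slow regrets total $O_n(\rho_t)$. The third holds because Step 4 preserves $\rho_t^2\le2\kappa k^2S_t$, which is true initially for small $\rho_0$. It follows that $\theta$ advances by $1\pm1/\Lambda$ in a completed block, and that $\rho_t\le e^{2\gamma}\bar\rho_j\le2\bar\rho_j$ throughout block $j$.

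Before proving Lemma 11, we use it to finish the lower bound.

**Proof of Theorem 5:** By (c), $S_{t+1}-S_t=O_n(\rho_th_t)$. We claim that, for some $K$ independent of $T$,

$$\kappa k^2S_t\le\rho_t^2+K\rho_t\qquad(0\le t\le T).\tag{6}$$

Take $K$ large enough that (6) holds at $t=0$ and that $\kappa k^2(S_{t+1}-S_t)\le K\gamma\rho_th_t$ always. If Step 4 increases $\rho$, the left side of (6) grows by at most $K(\rho_{t+1}-\rho_t)$. Otherwise $\kappa k^2S_t\le\rho_t^2$, and the left side grows by at most $K\rho_t$. This proves (6).

By (5) and (6), $h_t\ge\kappa k^2/(2\rho_t+2K)$. So block $j$ has $O((\bar\rho_j+K)/k^2)$ rounds.

Put $Y_j=\sum_{l<j}\bar\rho_l^2$. By (d), each of the $k^2$ edges from $U$ to $V$ has regret $\Omega(\sqrt{Y_j}/k^2)$ in round $t_j$. Thus $S_{t_j}=\Omega(\sqrt{Y_j})$, and (6) gives

$$\bar\rho_j^2+K\bar\rho_j=\Omega\bigl(k^2\sqrt{Y_j}\bigr).$$

Since $Y_j\ge j\rho_0^2$, there is a $j_0\ge1$, independent of $T$, such that $j\ge j_0$ implies $\bar\rho_j\ge K$ and hence $\bar\rho_j=\Omega(kY_j^{1/4})$. Also $Y_{j+1}\le5Y_j$ for $j\ge1$. The number of rounds in a block $j\ge j_0$ is therefore

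$$O\Bigl(\frac{\bar\rho_j}{k^2}\Bigr)=O\Bigl(\frac{Y_{j+1}-Y_j}{k^3Y_j^{1/4}}\Bigr)=O\Bigl(\frac{Y_{j+1}^{3/4}-Y_j^{3/4}}{k^3}\Bigr).$$

The blocks before $j_0$ have total length bounded independently of $T$, because $\bar\rho_j\le2^j\rho_0$.

Let $N$ be the largest index with $t_N\le T$. For large $T$, summing over the blocks gives $T=O(Y_{N+1}^{3/4}/k^3)$, so $Y_N=\Omega(k^4T^{4/3})$. By (d),

$$R_T(*,1)=\Omega(kT^{2/3}),\qquad R_T(i,*)=\Omega(k^{1/2}T^{2/3})\ \text{ for each of the $k$ actions }i\in V.$$

The whole sequence, including the preparation, has $O(T)$ rounds, and $k=\Theta(n)$. Given a large horizon, take $T$ to be a small absolute fraction of it and pad with zero rewards. ■

**Proof of Lemma 11:** By (4), the rewards in round 0 are $1/2+O_n(\rho_0)$. So (a) holds at $t=0$, and for small $\rho_0$ every fast edge has regret at least $w_{ij}/2\ge2\Lambda\rho_0$.

Now assume that the rewards are valid and that (a)–(c) hold through round $t$. We prove (d) for the blocks completed by then. If $t<T$, we also extend the assumption to round $t+1$.

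*PI follows the intended motion.* Let $\mu_\tau=\sum_{i\text{ fast}}\operatorname{dist}(i)\,q_\tau(i)$, where $\operatorname{dist}(i)\in\{1,2,3\}$ is the distance from $i$ to action 1 in $H$. By (a) and (b), in each step a fast action passes at least a fraction $\Lambda h_\tau$ of its probability to actions at smaller distance. Hence

$$\mu_{\tau+1}\le(1-\Lambda h_\tau/3)\mu_\tau+O_n(h_\tau).$$

Together with (4), this gives $\mu_\tau=O_n(1/\Lambda)$ for $\tau\le t+1$.

Let $\tilde q_\tau$ be $q_\tau$ with all the fast probability moved to action 1, and let $M_\tau=I+h_\tau L(\theta_\tau)$. For large $\Lambda$ this matrix is stochastic. Motion along fast edges does not affect $\tilde q$, so

$$\tilde q_{\tau+1}=\tilde q_\tau M_\tau+O_n(h_\tau/\Lambda).$$

By Lemma 9(1), Taylor's theorem, and (5), the sequence $p(\theta_\tau)$ obeys the same relation.

The product of the $M_\tau$ over $t_j\le\tau<t_{j+1}$ is an Euler approximation, with error $O_n(1/\Lambda)$, to the transition matrix of $L$ over an interval of length between $1/2$ and $2$. The generator $L$ is continuous, periodic, and irreducible. So for large $\Lambda$, all entries of the product exceed some $c_n>0$ that depends only on $n$. The product therefore contracts zero-sum vectors by a factor $1-c_n$.

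Thus each block multiplies $\|\tilde q-p\|_1$ by at most $1-c_n$ and adds $O_n(1/\Lambda)$ to it. Within a block, this error grows by at most $O_n(1/\Lambda)$. We conclude that

$$\|q_\tau-p(\theta_\tau)\|_1=O_n(1/\Lambda)\qquad(\tau\le t+1).\tag{7}$$

*The fast regrets grow.* Fix a fast action $i$. Its $\deg(i)$ outgoing edges have a common regret $\xi_\tau$. The probability that leaves $i$ under $P_\tau$ is $o_\tau=q_\tau(i)\deg(i)\,\xi_\tau/D_\tau$. By (5), $D_\tau\ge D_{\tau-1}/2$. So (c) gives

$$\xi_\tau^2-\xi_{\tau-1}^2\ \ge\ \xi_\tau\,q_\tau(i)\,\frac{\rho_{\tau-1}^2}{k^2D_{\tau-1}}\ \ge\ \frac{\rho_{\tau-1}^2\,o_\tau}{2k^2\deg(i)}.\tag{8}$$

Over a completed block, the total inflow and outflow of a fast action differ by $O_n(1/\Lambda)$. By (7) and Lemma 9(2), for large $\Lambda$ the outflow is therefore $\Omega(1/k)$ at each action of $U$, and $\Omega(1/k^2)$ at each action of $W$. The outflow from $U$ is shared equally among $V$. So the outflow is $\Omega(1/k)$ at each action of $V$, and $\Omega(1)$ at $*$. The degree is $k$ on $U$ and 1 on the other fast actions. Summing (8) over the block proves (d).

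Choose $\gamma$ so small that $4\Lambda^2(e^{4\gamma}-1)\bar\rho_j^2$ is less than each increment guaranteed by (d). Induction on $j$ then shows that

$$\text{every fast edge has regret at least }2\Lambda\bar\rho_j\text{ in each round }t_j\le t.\tag{9}$$

*The next round.* By (7) and $\gamma<1/\Lambda$, the reward difference that Step 1 assigns to a slow edge $(i,j)$ in round $t+1$ is well defined and equals

$$\frac{\rho_{t+1}r_{ij}(\theta_{t+1})-\rho_tr_{ij}(\theta_t)}{q_{t+1}(i)}=\rho_th_t\left(\frac{r'_{ij}(\theta_t)}{p_i(\theta_t)}+O_n(1/\Lambda)\right).$$

So $\pi_{t+1}(j)=\frac12+\rho_th_t\bigl(g_j(\theta_t)+O_n(1/\Lambda)\bigr)$ for every $j$ in the tree.

For large $\Lambda$, Lemma 9(3) shows that all rewards are within $O(\rho_th_t/k^2)$ of $1/2$. By (5) this is $O(\kappa)$, so a small absolute $\kappa$ keeps them in $[0,1]$. The same lemma puts the rewards of $U$ and $W$ at least $3\rho_th_t/k^2$ below $1/2$. With Step 2, this proves (c).

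In particular, no fast regret decreases. Let $j$ be the block containing round $t+1$. Then (b) follows from (9) and $\rho_{t+1}\le2\bar\rho_j$.

Finally, (7) gives $q_\tau(i)\le b/(2k)$ for $i\ne0$. Since the preparation ended, an entry of row $i\ne0$ has grown by at most $(T+1)b/(2k)$, and an entry of row 0 by at most $T+1$. Now (a) follows from Lemma 10(1). ■

## 7 Discussion

For $n\ge n_0$, and for $\epsilon$ small enough in terms of $n$ and the initial mixed action, PI needs $\Theta(n^3/\epsilon^3)$ rounds before its average internal regret is guaranteed to stay below $\epsilon$. The earlier guarantee was $O(n^5/\epsilon^{10})$ rounds, so PI is much better than its original analysis showed. Even so, at $\Theta(n^2)$ operations per round it performs $\Theta(n^5/\epsilon^3)$ operations in all. Solving for each fixed point by Gaussian elimination takes only $O(n^4/\epsilon^2)$ in all. In this regime the cheaper rounds lose in both parameters.

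Two questions remain. The first is the rate at moderate horizons. We have not estimated $n_0$ or $t_0$. Some threshold on $t$ is necessary, since the second bound of Theorem 4 rules out regret of order $nt^{2/3}$ when $t=o(n^6)$. We do not know whether that second bound is tight.

The second is the rate in self-play. Our adversary knows the horizon and uses finely tuned real rewards. It does not conflict with the good performance that [GLS08] observed on the Shapley game, and PI may converge faster against other learners.

## A Proof of technical Lemma 9

We prescribe the flow $J_k$ out of action $k$ and work backward along the path. Let $\delta=2\pi/k$ and $\varepsilon=B/k^4$, where $B$ is an absolute constant chosen below. Take $k$ large enough that $\varepsilon\le1/k$. Until $B$ is chosen, no implied constant depends on it.

Set

$$\psi_{k-1}=4\sin\theta+\tfrac12\sin2\theta,\qquad\psi_{k/2}=-4\sin\theta+\tfrac12\sin2\theta,$$

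and $\psi_i=0$ for all other $i$. Starting from $J_k=(2+\cos\theta)/40$, define, for $i=k,\dots,1$,

$$p_i=\delta(1-\varepsilon\psi_i)J_i,\qquad J_{i-1}=J_i+p_i'.$$

Let $p_0=1-\sum_{i\ge1}p_i$.

All these functions are trigonometric polynomials of degree at most 3. Measure such a polynomial by the sum of the moduli of its Fourier coefficients, which controls both the function and its derivative. In this norm, the operator $1+\delta\,\frac d{d\theta}$ has norm at most $\sqrt{1+9\delta^2}$, so its first $k$ powers have norm $O(1)$. Each of the two nonzero $\psi_i$ perturbs the recursion by $O(\varepsilon\delta)$. Also $(1+\mathrm i\delta)^l=e^{\mathrm il\delta}+O(1/k)$ for $l\le k$. Therefore, in this norm,

$$40J_i=2+\cos(\theta-i\delta)+O(1/k)\qquad(0\le i\le k).\tag{10}$$

For large $k$ it follows that $p_i=\Theta(1/k)$ for $i\ge1$, that $p_0\ge1/2$, and that $p_0'=J_k-J_0=O(1/k)$.

By (10), we can fix an absolute constant $\beta>0$ such that

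$$F=J_0-(1-\beta/k)J_k$$

satisfies $F\ge1/k$. Both $F$ and $|F'|$ are then $O(1/k)$. Define the rates by

$$r_{i,i+1}=\frac1{\delta(1-\varepsilon\psi_i)}\quad(1\le i<k),\qquad r_{k0}=\frac\beta{k\delta},$$

$$r_{kj}=\frac{1-\beta/k}{k\delta}\quad(j\in U),\qquad r_{0j}=\frac F{|W|\,p_0}\quad(j\in W).$$

Under $L$, each action $i\ge1$ has outflow $J_i$ and inflow $J_{i-1}$. For $i=1$ this is the identity $J_0=F+(1-\beta/k)J_k$. Action 0 has net inflow $(\beta/k)J_k-F=J_k-J_0$. This proves property 1, and property 2 follows from the formulas.

For property 3, note that $r'_{ab}/p_a$ vanishes except on edges out of $0$, $k/2$, and $k-1$. On an edge out of 0, its absolute value is at most $C/k^2$ for an absolute constant $C$. On the edge out of $i\in\{k/2,\,k-1\}$, it equals

$$\frac{\varepsilon\psi_i'}{\delta^2(1-\varepsilon\psi_i)^3J_i}=O(\varepsilon k^2).$$

By (10), these last two terms sum to

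$$\frac{40\varepsilon}{\delta^2}\left(\frac{4\cos\theta+\cos2\theta}{2+\cos\theta}+\frac{-4\cos\theta+\cos2\theta}{2-\cos\theta}+O(1/k)\right)=\frac{40\varepsilon}{\delta^2}\left(\frac{-4}{4-\cos^2\theta}+O(1/k)\right).$$

For large $k$ this is at most $-B/(2k^2)$. Every tree path from 1 to $U\cup W$ uses both edges, and at most one edge out of 0. Taking $B=2C+8$ proves property 3. ■

## B Proof of technical Lemma 10

Call a quantity *negligible* if it is $O(T^{-a})$ for every fixed $a$. In this definition only, constants may depend on everything except $T$. To *wait* is to give zero rewards for $\lceil\sqrt T\rceil$ rounds. Waiting leaves the regrets unchanged.

In the first round, give reward $2^{-T}$ to action 0 and zero to the others, and then wait. If $q_1(0)=1$, no probability moves. Otherwise, each $i\ne0$ sends a fraction $q_1(i)/(1-q_1(0))$ of its probability to action 0 in every step. In both cases, all regrets are now negligible, the probability outside action 0 is negligible, and row 0 has no positive entry.

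Process the groups in the order

$$\{0\},\ W,\ \{1\},\ \dots,\ \{k\},\ U,\ V,\ \{*\}.$$

We maintain the following invariant, up to negligible errors. When group $\Gamma$ is reached, PI's mixed action is uniform on $\Gamma$, the rows of unprocessed actions are zero, and the edges out of processed actions have regret $x_{ij}$. Processing has three steps.

*Hold.* Give reward 1 to $\Gamma$ and its out-neighbors in $H$, and zero to all other actions. Do this for $3T$ rounds if $\Gamma=\{0\}$, and for $\lceil2b|\Gamma|T/k\rceil$ rounds otherwise. No entry in a row of $\Gamma$ increases.

If $\Gamma=\{0\}$, no probability leaves $\Gamma$. For later groups, $D$ starts above a positive constant, because of the rows already processed. While $D$ stays above half that constant, probability leaves $\Gamma$ at a negligible rate. The other rows then change negligibly over $O(T)$ rounds, so $D$ does stay above half that constant.

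In either case, the mixed action remains uniform on $\Gamma$ up to a negligible error. The edges out of $\Gamma$ are unchanged. The non-edges from $\Gamma$ to other groups fall below the levels in part 1, with a margin proportional to $T$.

*Write.* For one round, give reward $|\Gamma|\,x_{ij}\le1$ to each out-neighbor $j$ of $\Gamma$, where $i\in\Gamma$, and zero to all other actions. Up to negligible errors, this sets the edges out of $\Gamma$ to $x_{ij}$ and changes no other regret.

*Wait.* The regret matrix is now negligibly far from a matrix that does not depend on $T$. In that matrix, processed actions move along $H$ with probabilities proportional to $x$, and unprocessed actions are absorbing.

Suppose $\Gamma$ is not the last group. Every edge that leaves the processed set enters the next group, and that group is reachable from every processed action. Probability is therefore absorbed there at a geometric rate, and uniformly by symmetry. This restores the invariant. If $\Gamma$ is the last group, the matrix is irreducible and has a positive diagonal entry. The mixed action then converges geometrically to the stationary distribution for $x$, which is part 3.

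A processed action has negligible probability in every later round with nonzero rewards. Its row therefore changes negligibly, and parts 1 and 2 persist to the end. The total length is at most $3T+2bnT/k+o(T)=O(bT)$. ■
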